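# MixDICE: Optimal Off-Policy Evaluation with Misspecified Density Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a policy can be evaluated from off-policy transitions when neither its density ratio nor its value function lies in the available function class. Let $H=1/(1-\gamma)$, let $\varepsilon_\tau^2$ be the Kullback–Leibler (KL) approximation error of the ratio class, and let $\varepsilon_q$ be the root mean square approximation error of the value class. For $\varepsilon_\tau,\varepsilon_q\le H^{-1/2}$, we show that the minimax error caused by misspecification in large state spaces is $\Theta(H\varepsilon_\tau(\varepsilon_\tau+\varepsilon_q))$. A one-pass algorithm, MixDICE, attains this error. To first order, its statistical error is that of the doubly robust estimator that knows the true ratio and value function. MixDICE also estimates the ratio with KL approximation factor $H$, and no estimator has a smaller factor. We assume no completeness, invertibility or convexity, and no lower bound on the ratio. For $K$ linear features we give algorithms with $O(K)$ cost per step, which settles the misspecified case left open in the analysis of GradientDICE.

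## 1 Introduction

Off-policy evaluation asks for the performance of a target policy given transitions collected by other policies. One approach reweights the data by the ratio between the target policy's occupancy and the sampling distribution (Liu et al., 2018). DualDICE (Nachum et al., 2019), GenDICE (Zhang et al., 2020a) and GradientDICE (Zhang et al., 2020b) learn this ratio without knowing the behavior policies.

In a large problem, the true ratio is rarely in the chosen class. Zhang et al. (2020b) prove that linear GradientDICE converges, but leave open what should be learned when the ratio is outside the span of the features. For on-policy learning the corresponding question has a classical answer: the error of linear temporal difference (TD) learning exceeds the approximation error by a factor that depends only on the horizon (Tsitsiklis & Van Roy, 1997). For off-policy value estimation there is no such factor in general (Kolter, 2011; Amortila et al., 2023).

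Recently, van der Laan & Kallus (2026a) showed that realizability of the ratio suffices for consistency. They also bound the error under misspecification, for convex classes of bounded log-ratios and with a constant that depends on the bound. To our knowledge, the best possible dependence on the approximation errors was not known for either the ratio or the policy value.

We determine both, and obtain four results.

1. **Density ratio.** The optimal KL approximation factor is exactly $H$ (Theorems 1 and 3).
2. **Policy value.** The optimal misspecification error is of order $H\varepsilon_\tau(\varepsilon_\tau+\varepsilon_q)$. One estimator attains it without knowing $\varepsilon_\tau$ or $\varepsilon_q$ (Theorems 2 and 3).
3. **Value function.** With an accurate ratio class, the same algorithm attains the approximation factor of on-policy linear TD, for an arbitrary finite value class (Theorem 2).
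4. **Linear features.** Simple incremental updates attain the optimal approximation terms in 1 and 2, with no rank condition and no positivity constraint on the iterates (Theorems 4 and 5).

## 2 Background

Let $\mathcal Z$ be the finite set of state-action pairs. None of our upper bounds depends on its size. The target policy induces a transition matrix $P$ and an initial distribution $\mu_0$ on $\mathcal Z$. Rewards lie in $[0,1]$ and have mean $r(z)$. Unless stated otherwise, $\gamma\in[0,1)$. We write $\beta\doteq1-\gamma$ and $H\doteq1/\beta$. The occupancy, the normalized value function and the policy value are defined by
$$
d_\gamma=\beta\mu_0+\gamma P^\top d_\gamma,\qquad q_*=\beta r+\gamma Pq_*,\qquad \rho\doteq\mathbb E_{d_\gamma}[r]=\mathbb E_{\mu_0}[q_*].
$$
Both $q_*$ and $\rho$ take values in $[0,1]$.

As in Zhang et al. (2020b), we observe $n$ i.i.d. tuples $(z_t,r_t,z'_t,z^0_t)$. Here $z_t$ is drawn from an unknown distribution $d_\mu>0$, $r_t$ is its reward, $z'_t\sim P(z_t,\cdot)$, and $z^0_t\sim\mu_0$. Let $D\doteq\mathrm{diag}(d_\mu)$ and $\mathcal T\tau\doteq\beta\mu_0+\gamma P^\top D\tau$. The density ratio $\tau_*\doteq d_\gamma/d_\mu$ satisfies $D\tau_*=\mathcal T\tau_*$.

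The TD error of $q:\mathcal Z\to[0,1]$ is
$$
\delta_t(q)\doteq\beta r_t+\gamma q(z'_t)-q(z_t)\in[-1,1].
$$
We write $\mathbb E_t$ for expectation given the first $t-1$ tuples, $\|\cdot\|_\gamma$ for the $L^2(d_\gamma)$ norm, and $\|\cdot\|$ for the Euclidean or Frobenius norm. Products and quotients of functions are pointwise. The letter $c$ denotes an absolute constant that may change between lines.

For nonnegative vectors, let $\mathrm{KL}(p\|p')\doteq\sum_z\big(p\ln(p/p')-p+p'\big)$. We measure the error of a ratio $\tau\ge0$ by
$$
\mathcal K(\tau)\doteq\mathrm{KL}(d_\gamma\|D\tau),\qquad h(\tau)^2\doteq\mathbb E_{d_\mu}\big[(\sqrt\tau-\sqrt{\tau_*})^2\big].
$$
The function $\mathcal K$ is convex. Since $\ln x\ge2(1-x^{-1/2})$, we have $h(\tau)^2\le\mathcal K(\tau)$, and hence
$$
\mathbb E_{d_\mu}\big[(\tau-\tau_*)^2\big]\le4C\,\mathcal K(\tau)\qquad\text{if }\tau,\tau_*\le C. \tag{1}
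$$

We measure the error of a value function $q\ne0$ by $e(q)\doteq\|q-q_*\|_\gamma$, and set $e(0)\doteq\min\{\|q_*\|_\gamma,\sqrt{2\beta}\}$. This cap only strengthens our upper bounds, and our lower bounds do not use it. Given a ratio class $\mathcal W$ and a value class $\mathcal Q$, the approximation errors are
$$
\varepsilon_\tau^2\doteq\min_{\tau\in\mathcal W}\mathcal K(\tau),\qquad \varepsilon_q\doteq\min_{q\in\mathcal Q}e(q).
$$

Our benchmark is the doubly robust estimator that knows $\tau_*$ and $q_*$:
$$
\hat\rho_*\doteq\frac1n\sum_{t=1}^n\Big(q_*(z_t^0)+H\tau_*(z_t)\,\delta_t(q_*)\Big).
$$
It is unbiased. If $\mu_0$ is known and $q_*(z^0_t)$ is replaced by its mean, its variance is the efficiency bound of Kallus & Uehara (2022).

## 3 Problems under Misspecification

### 3.1 A Hard Example for GradientDICE

Let $X$ be the feature matrix. Suppose the constant function is in its span and the equation $X^\top(\mathcal TXw-DXw)=0$ has a unique solution. Unregularized GradientDICE then converges to that solution. The following example, in the spirit of Kolter (2011), shows that the solution can be poor.

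There are four states $\{\pm1,\pm2\}$ and one action. Positive states move to $2$ and pay reward $1$. Negative states move to $-2$ and pay reward $0$. For small $\epsilon>0$, set $p=2/3-\epsilon$ and
$$
\gamma=\tfrac34,\qquad \mu_0(\pm1)=\tfrac{1\pm\epsilon}2,\qquad d_\mu(\pm1)=\tfrac p2,\qquad d_\mu(\pm2)=\tfrac{1-p}2 .
$$
The features are $x(z)=(\mathbf 1\{|z|=1\},\mathbf 1\{|z|=2\},z)$. We have $\tau_*\le3$, and some linear ratio has $\mathcal K\le\epsilon^2$. Yet the error of GradientDICE in estimating $\rho$ tends to $1/9$ as $\epsilon\to0$. Appendix B gives the computation.

Thus *GradientDICE has no finite approximation factor, even with constant horizon, dimension and coverage*.

### 3.2 Use of Separately Fitted Functions

One can also fit a ratio and a value function separately and insert both into the doubly robust formula. The usual bound on the bias is then $H$ times the product of the two estimation errors. But each estimation error can be $\sqrt H$ times the corresponding approximation error. For the ratio, Theorem 3 shows that this is unavoidable. This argument therefore yields $H^2\varepsilon_\tau\varepsilon_q$ at best.

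Thus *multiplying the two estimation errors loses a factor of the horizon*.

## 4 MixDICE

MixDICE holds weights on the candidates and tests its current estimate against each of them. For a current ratio $\hat\tau>0$ and a candidate $\tau\ge0$, the test function is $f\doteq\tau/\hat\tau-1$, and the observed imbalance is
$$
g_t(\tau,\hat\tau)\doteq\beta f(z^0_t)+\hat\tau(z_t)\big(\gamma f(z'_t)-f(z_t)\big).
$$
This test exposes a poor estimate even when the candidate is itself wrong.

**Lemma 1.** *For all $\hat\tau>0$ and $\tau\ge0$,*
$$
\mathbb E[g_t(\tau,\hat\tau)]\ \ge\ \mathcal K(\hat\tau)-\mathrm{KL}(d_\gamma\|\mathcal T\hat\tau)-\mathcal K(\tau)\ \ge\ \beta\mathcal K(\hat\tau)-\mathcal K(\tau).
$$

*Proof.* We may assume $\mathcal K(\tau)<\infty$. The expectation equals $\sum_z(\mathcal T\hat\tau-D\hat\tau)f$. Expanding the definitions shows that it exceeds the middle expression by exactly $\mathrm{KL}\big(d_\gamma\,\|\,(\mathcal T\hat\tau)\,\tau/\hat\tau\big)\ge0$. Since $d_\gamma=\mathcal T\tau_*$, the log-sum inequality gives $\mathrm{KL}(d_\gamma\|\mathcal T\hat\tau)\le\gamma\mathcal K(\hat\tau)$. ∎

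We first treat arbitrary finite classes.

**Assumption 1.** $\mathcal W$ is a finite set of functions $\mathcal Z\to[0,C]$ that contains the constant $1$. $\mathcal Q$ is a finite set of functions $\mathcal Z\to[0,1]$ that contains the constant $0$.

**Assumption 2.** $\tau_*\le C$.

The value estimate is tested against triples $i=(\tau,q,\lambda)\in\mathcal W\times\mathcal Q\times\Lambda$, where $\Lambda\doteq\{\pm2^{-j}:0\le j\le\lceil\log_2 2n\rceil\}$. Let $N$ be the number of triples.

**Algorithm 1 (MixDICE).** Choose $\nu\in(0,1)$ and set $\alpha\doteq\nu/(16C)$ and $\eta\doteq\beta/(512C)$. Initialize $p_1\equiv1/|\mathcal W|$ and $u_1\equiv1/N$. For $t=1,\dots,n$, form the functions
$$
\tau_t\doteq\sum_{\tau}p_t(\tau)\,\tau,\qquad q_t\doteq\mathrm{clip}_{[0,1]}\left(\frac{\sum_iu_t(i)\big[\lambda(\tau-\tau_t)+\lambda^2\tau q\big]}{\sum_iu_t(i)\,\lambda^2\tau}\right),
$$
$$
\phi_{t,i}\doteq\lambda(\tau-\tau_t)+\lambda^2\tau\,(q-q_t).
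$$
Then read the $t$-th tuple and update
$$
\begin{aligned}
\rho_t&\gets q_t(z^0_t)+H\tau_t(z_t)\,\delta_t(q_t),\\
p_{t+1}(\tau)&\gets p_t(\tau)\big(1+\alpha\,g_t(\tau,\tau_t)\big),\\
u_{t+1}(i)&\gets u_t(i)\big(1+\eta\,\phi_{t,i}(z_t)\,\delta_t(q_t)\big).
\end{aligned}
$$
Output the averages $\bar\tau$, $\bar q$ and $\hat\rho$ of $\tau_t$, $q_t$ and $\rho_t$.

Since $g_t\ge-2C$ and $|\phi_{t,i}|\le2C$, all weights stay positive. As $1\in\mathcal W$, so do all denominators.

### 4.1 Density Ratio Analysis

**Theorem 1.** *Under Assumptions 1 and 2,*
$$
\mathbb E\,\mathcal K(\bar\tau)\ \le\ \frac1n\sum_{t=1}^n\mathbb E\,\mathcal K(\tau_t)\ \le\ \frac H{1-\nu}\left((1+\nu)\,\varepsilon_\tau^2+\frac{16C\ln|\mathcal W|}{\nu n}\right).
$$

All theorems are proved in Appendix A. With $\nu=n^{-1/2}$, this bound tends to $H\varepsilon_\tau^2$.

**Remark 1.** The ratio updates also apply to a compact convex $K$-dimensional class $\mathcal W\subset[0,C]^{\mathcal Z}$ containing $1$, with $p_1$ the uniform density. Theorem 1 then holds with $K\ln(n+1)+1$ in place of $\ln|\mathcal W|$.

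### 4.2 Policy Value Analysis

**Theorem 2.** *Under Assumptions 1 and 2, let $\nu=1/2$ and $\varepsilon_n^2\doteq\varepsilon_\tau^2+CH\ln(N)/n$. Then*
$$
\mathbb E|\hat\rho-\hat\rho_*|\le cH\,\varepsilon_n(\varepsilon_n+\varepsilon_q), \tag{2}
$$
$$
\mathbb E\|\bar q-q_*\|_\gamma^2\le H\Big(\varepsilon_q^2+c\,\varepsilon_n^{2/3}(\varepsilon_n+\varepsilon_q)^{4/3}\Big). \tag{3}
$$

**Remark 2.** Fix $C$ and $H$. If both approximation errors are $o(n^{-1/4})$ and $\ln N=o(\sqrt n)$, then (2) gives $\sqrt n\,\mathbb E|\hat\rho-\hat\rho_*|\to0$. If there is no value class, so that $\mathcal Q=\{0\}$, the misspecification error is still $O(\sqrt H\varepsilon_\tau+H\varepsilon_\tau^2)$. The leading term of (3) is the bound that the argument of Tsitsiklis & Van Roy (1997) gives for linear TD run on samples from $d_\gamma$.

The two parts of $\phi_{t,i}$ explain how MixDICE avoids the loss described in Section 3.2. The first part makes $\hat\rho$ agree with the doubly robust estimate that uses the best candidate ratio in place of $\tau_t$. The second part is a TD condition weighted by that same candidate. It controls the Bellman residual of $q_t$ with no factor of $H$. The estimation error of $\tau_t$ then enters only through a variance.

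To make this precise, define the quadratic form $\mathcal E(f)\doteq\mathbb E_{d_\gamma}[f(f-\gamma Pf)]$. For $z\sim d_\gamma$ and $z'\sim P(z,\cdot)$, we have $\gamma\,\mathbb E[f(z')^2]\le\|f\|_\gamma^2$. Expanding a square therefore gives
$$
2\mathcal E(f)\ \ge\ \mathbb E\big[(f(z)-\gamma f(z'))^2\big]+\beta\|f\|_\gamma^2\ \ge\ \|f-\gamma Pf\|_\gamma^2+\beta\|f\|^2_\gamma. \tag{4}
$$

**Lemma 2.** *Let $\tau,\hat\tau\ge0$, let $q,\hat q$ take values in $[0,1]$, and let $|\lambda|\le1$. Define*
$$
\phi\doteq\lambda(\tau-\hat\tau)+\lambda^2\tau(q-\hat q),\qquad \Delta\doteq q_*-\hat q,
$$
$$
m\doteq\beta\Big(\rho-\mathbb E\big[\hat q(z_t^0)+H\hat\tau(z_t)\delta_t(\hat q)\big]\Big).
$$
*Write $h=h(\tau)$ and $e=e(q)$. Then*
$$
\mathbb E[\phi(z_t)\delta_t(\hat q)]\ge\lambda m+\tfrac14\lambda^2\mathcal E(\Delta)-34h^2-\lambda^2e^2. \tag{5}
$$
*If $e=\|q-q_*\|_\gamma$, then also*
$$
\mathbb E[\phi(z_t)\delta_t(\hat q)]\ge\lambda m+\tfrac12\lambda^2\beta\|\Delta\|_\gamma^2-\tfrac12(|\lambda|e+4h)^2-2h^2. \tag{6}
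$$

*Proof.* The conditional mean of $\delta_t(\hat q)$ given $z_t$ is $b(z_t)$, where $b\doteq\Delta-\gamma P\Delta$. In particular $|b|\le1$. Since $\mathbb E_{d_\gamma}[b]=\beta\mathbb E_{\mu_0}[\Delta]$, we have $m=\mathbb E_{d_\mu}[(\tau_*-\hat\tau)b]$. With $T\doteq\mathbb E_{d_\gamma}[(q-\hat q)b]$, it follows that
$$
\mathbb E[\phi(z_t)\delta_t(\hat q)]=\lambda m+\lambda^2T+\mathbb E_{d_\mu}\big[(\tau-\tau_*)\big(\lambda+\lambda^2(q-\hat q)\big)b\big].
$$
Write $\tau-\tau_*=2\sqrt{\tau_*}(\sqrt\tau-\sqrt{\tau_*})+(\sqrt\tau-\sqrt{\tau_*})^2$ and apply Cauchy–Schwarz. This gives
$$
\mathbb E[\phi(z_t)\delta_t(\hat q)]\ge\lambda m+\lambda^2T-4h|\lambda|\,\|b\|_\gamma-2h^2. \tag{7}
$$

Suppose first that $e=\|q-q_*\|_\gamma$. Then $T\ge\mathcal E(\Delta)-e\|b\|_\gamma$. Inserting this and (4) into (7), and minimizing over $\|b\|_\gamma$, proves (6). Moreover, $e\|b\|_\gamma\le e^2+\frac14\|b\|_\gamma^2$ and (4) give
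$$
T\ge\tfrac12\mathcal E(\Delta)-e^2. \tag{8}
$$

Otherwise $q=0$ and $e^2=2\beta$. Now $b=\beta r-(\hat q-\gamma P\hat q)$ gives $T\ge\mathcal E(\hat q)-\beta$. Also $\mathcal E(q_*)=\beta\mathbb E_{d_\gamma}[q_*r]\le\beta$. As $\mathcal E$ is a nonnegative quadratic form, $\mathcal E(\Delta)\le2\mathcal E(\hat q)+2\beta$. So (8) holds in this case too.

Finally, $4h|\lambda|\|b\|_\gamma\le32h^2+\frac14\lambda^2\mathcal E(\Delta)$ by (4). Together with (7) and (8), this proves (5). ∎

### 4.3 Optimality Analysis

We call a set of problems a *family* if its members share $\mathcal Z,\mu_0,\gamma,\mathcal W,\mathcal Q$ and satisfy Assumptions 1 and 2 with $C=2$ and $|\mathcal W|,|\mathcal Q|\le3$. An estimator may know the family, and its output need not belong to any class.

**Theorem 3.**

*(a) Let $\gamma\in(0,1)$. There is an $\varepsilon>0$ with the following property. For every $n$ and every $H'<H$, some family has $\varepsilon_\tau\le\varepsilon$ throughout, and every estimator has $\mathbb E\,\mathcal K(\hat\tau)\ge H'\varepsilon^2$ on one of its members.*

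*(b) Let $\gamma\in[1/2,1)$ and $a_\tau,a_q\in[0,H^{-1/2}]$. For every $n$, some family has $\varepsilon_\tau\le a_\tau$ and $\varepsilon_q\le a_q$ throughout, and every estimator has, on one of its members,*
$$
\mathbb E|\hat\rho-\rho|\ge\tfrac1{50}\,H\,a_\tau(a_\tau+a_q).
$$

The benchmark satisfies $\mathbb E|\hat\rho_*-\rho|\le(1+H\sqrt C)/\sqrt n$. Hence, among guarantees that do not depend on $|\mathcal Z|$, the approximation term of Theorem 1 is exactly optimal and that of (2) is optimal up to an absolute constant. In particular, the term $H\varepsilon_\tau^2$ cannot be removed even when the value class is exact.

### 4.4 Linear Function Approximation

Algorithm 1 enumerates its classes. For linear classes this is unnecessary, and we drop Assumptions 1 and 2. Let $x(z)\in\mathbb R^K$ be ratio features and $y(z)\in\mathbb R^{K'}$ be value features, each of norm at most $1$, with feature matrices $X$ and $Y$. We allow $K'=0$.

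**Estimating the policy value.** For $v\in[0,1]$, define the matrix $\psi(z,v)\doteq x(z)\,(1,\,-v,\,y(z)^\top)$. Start from $U_1=0$. At step $t$, the function $F_z(v)\doteq\mathrm{tr}(U_t^\top\psi(z,v))$ is affine in $v$. Set
$$
q_t(z)\doteq\begin{cases}0&\text{if }F_z(0)\le0,\\ 1&\text{if }F_z(0)>0\text{ and }F_z(1)\ge0,\\ \text{the root of }F_z&\text{otherwise,}\end{cases}
$$
and update
$$
U_{t+1}\gets U_t+\delta_t(q_t)\,\psi(z_t,q_t(z_t)).
$$
The output is $\hat\rho\doteq\frac1n\sum_tq_t(z^0_t)$. There is no learning rate and no projection. A step costs $O(K(K'+1))$, which is $O(K)$ without value features.

**Theorem 4.** *For all $w,\theta$ with $Xw\ge0$ and $0\le Y\theta\le1$,*
$$
\mathbb E|\hat\rho-\rho|\le35H\,h(Xw)\big(h(Xw)+e(Y\theta)\big)+\frac{1+5H\|w\|(1+\|\theta\|)}{\sqrt n}.
$$
*Moreover, for every $w\in\mathbb R^K$,*
$$
\mathbb E|\hat\rho-\rho|\le H\,\mathbb E_{d_\mu}|Xw-\tau_*|+\frac{1+5H\|w\|}{\sqrt n}.
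$$

In the example of Section 3.1, with the features rescaled, this error is $O(\epsilon+n^{-1/2})$.

**Estimating the ratio.** Fix $0<\xi\le1\le B$, and let $\Pi_B$ be the projection onto the ball of radius $B$. Start from $w_1=0$, let $\tau_t\doteq\xi+\max\{Xw_t,0\}$, and update
$$
G_t\gets\frac{\beta\,x(z^0_t)}{\tau_t(z^0_t)}+\frac{\gamma\,\tau_t(z_t)\,x(z'_t)}{\tau_t(z'_t)}-\mathbf 1\{x(z_t)^\top w_t>0\}\,x(z_t),
$$
$$
w_{t+1}\gets\Pi_B\Big[w_t+\frac{\xi}{3\sqrt n}G_t\Big].
$$
The output $\hat\tau$ is a uniformly random one of $\tau_1,\dots,\tau_n$. A step costs $O(K)$.

**Theorem 5.** *For every $w$ with $\|w\|\le B$ and $Xw\ge0$,*
$$
\mathbb E\,\mathcal K(\hat\tau)\le H\left(\mathcal K(Xw)+\xi+\frac{3B^2}{\xi\sqrt n}\right).
$$
*For $\gamma=1$, suppose $\vartheta\doteq\max_{z,\tilde z}\frac12\|P(z,\cdot)-P(\tilde z,\cdot)\|_1<1$, and let $d_1$ be the stationary distribution. The same bound then holds for $\hat\tau/\mathbb E_{d_\mu}[\hat\tau]$, with $1/(1-\vartheta)$ in place of $H$.*

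With $\xi=n^{-1/4}$, the limiting error is at most $H$ times that of the best nonnegative linear ratio in the ball. The class used for Theorem 3(a) lies in a two-dimensional space, so this factor is optimal for linear classes as well.

## 5 Related Work

The closest work is fitted occupancy-ratio evaluation (van der Laan & Kallus, 2026a). It exploits the KL contraction of $\mathcal T$, which is also the last step of Lemma 1. Its approximation bound takes the KL arguments in the opposite order and has factor $C_{\rm app}H$, where $C_{\rm app}$ depends on a uniform bound on a convex log-ratio class. That paper and van der Laan & Kallus (2026b) use the fitted ratio for weighted value fitting and doubly robust estimation. Oracle inequalities for selecting among ratio candidates appear in van der Laan et al. (2026). Our contributions relative to these works are the optimal approximation terms, their validity for arbitrary finite classes, and the incremental algorithms.

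Testing TD errors against ratios is the idea behind minimax Q-function learning (Uehara et al., 2020; Jiang & Huang, 2020). Uehara et al. (2021) obtain first-order efficiency under completeness conditions. Amortila et al. (2023) study optimal approximation factors for value functions when no ratio class is available.

Several of our tools are borrowed. The first inequality in Lemma 1 is a form of the four-point property of Csiszár & Tusnády (1984). The form $\mathcal E$ appears in the analysis of TD by Ollivier (2018). The weight updates are instances of Prod (Cesa-Bianchi et al., 2007), applied to likelihood ratios as in Orseau et al. (2017) and with several scales as in van Erven & Koolen (2016). Choosing $q_t$ so that the combined test cannot gain is defensive forecasting (Blackwell, 1956; Vovk et al., 2005). Our first lower bound construction hides a covariate as in Robins & Ritov (1997), and the second adapts the planted construction of Foster et al. (2022).

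## 6 Conclusion

We determined the cost of misspecification in off-policy evaluation with density ratios. It is a factor of exactly $H$ for the ratio and an error of order $H\varepsilon_\tau(\varepsilon_\tau+\varepsilon_q)$ for the policy value. Our lower bounds concern these approximation terms, and we do not claim that the terms vanishing with $n$ are optimal. For the average reward criterion we have only the ratio guarantee of Theorem 5. Extending Theorem 2 to that criterion remains open.

## A Proofs

### A.1 Proof of Theorem 1 and Remark 1

We first show that, for $0<\hat\tau\le C$ and $0\le\tau\le C$,
$$
\frac1\alpha\,\mathbb E\ln\big(1+\alpha g_t(\tau,\hat\tau)\big)\ge(1-\nu)\beta\,\mathcal K(\hat\tau)-(1+\nu)\mathcal K(\tau). \tag{9}
$$
By continuity we may assume $\tau>0$. Let $\ell,\ell',\ell^0$ be the values of $\ln(\tau/\hat\tau)$ at $z_t,z'_t,z^0_t$. Functions without an argument are evaluated at $z_t$. Rearranging the definition gives
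$$
g_t=\gamma\cdot\tau(e^{\ell'-\ell}-1)+\tfrac\beta2\cdot2(e^{\ell^0}-1)+\tfrac\beta2\cdot2(\hat\tau-\tau).
$$
The weights $\gamma,\beta/2,\beta/2$ sum to one. By concavity, $\alpha^{-1}\ln(1+\alpha g_t)\ge\gamma A_1+\beta A_2+\beta A_3$, where
$$
A_1\doteq\frac{\ln(1-\alpha\tau+\alpha\tau e^{\ell'-\ell})}{\alpha},\quad A_2\doteq\frac{\ln(1-2\alpha+2\alpha e^{\ell^0})}{2\alpha},\quad A_3\doteq\frac{\ln(1+2\alpha(\hat\tau-\tau))}{2\alpha}.
$$

For $p\in(0,\frac12]$, $p_*\in[0,\frac12]$ and $s\in\mathbb R$, Jensen's inequality and then $\ln x\le x-1$ give
$$
\begin{aligned}
\ln(1-p+pe^s)&\ge p_*s-p_*\ln\frac{p_*}p-(1-p_*)\ln\frac{1-p_*}{1-p}\\
&\ge p_*s-\Big(p_*\ln\frac{p_*}p-p_*+p\Big)-2(p-p_*)^2.
\end{aligned}
$$
Take $p=\alpha\tau$, $p_*=\alpha\tau_*$ and $s=\ell'-\ell$. By (1),
$$
\mathbb EA_1\ge\mathbb E[\tau_*(\ell'-\ell)]-(1+\nu/2)\mathcal K(\tau).
$$
Concavity gives $A_2\ge\ell^0$. The inequality $\ln(1+x)\ge x-x^2$ for $x\ge-\frac12$, together with (1), gives
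$$
\mathbb EA_3\ge\mathbb E[\hat\tau-\tau]-\nu\big(\mathcal K(\hat\tau)+\mathcal K(\tau)\big).
$$

The equation $D\tau_*=\mathcal T\tau_*$ and the definition of $\mathcal K$ imply, respectively,
$$
\gamma\mathbb E[\tau_*\ell']+\beta\mathbb E[\ell^0]=\mathbb E[\tau_*\ell],\qquad \mathbb E[\tau_*\ell+\hat\tau-\tau]=\mathcal K(\hat\tau)-\mathcal K(\tau).
$$
Combining the three bounds therefore yields
$$
\mathbb E[\gamma A_1+\beta A_2+\beta A_3]\ge(1-\nu)\beta\mathcal K(\hat\tau)-\big(\gamma(1+\nu/2)+\beta(1+\nu)\big)\mathcal K(\tau),
$$
which proves (9).

If $p_t$ sums to one, then $\sum_\tau p_t(\tau)(\tau/\tau_t-1)=0$ pointwise, so $p_{t+1}$ sums to one as well. In particular $p_{n+1}(\tau)\le1$, and hence
$$
\sum_{t=1}^n\ln\big(1+\alpha g_t(\tau,\tau_t)\big)\le\ln|\mathcal W|\qquad\text{for all }\tau\in\mathcal W. \tag{10}
$$
Take $\tau$ to be the best candidate and take expectations, applying (9) conditionally at each step. This proves the second inequality of the theorem. The first follows from convexity of $\mathcal K$.

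For Remark 1 we use the volume argument of Blum & Kalai (1999). The product $L(\tau)\doteq\prod_t(1+\alpha g_t(\tau,\tau_t))$ integrates to one against $p_1$. Each of its factors is affine and positive on $\mathcal W$. Let $s=1/(n+1)$. Then $L\ge(1-s)^nL(\tau)$ on the set $(1-s)\tau+s\mathcal W$, which has prior mass $s^K$. Thus $\ln L(\tau)\le K\ln(n+1)+1$, and this replaces (10). ∎

### A.2 Proof of Theorem 2

Fix $\tau\in\mathcal W$ and $q\in\mathcal Q$ attaining $\varepsilon_\tau$ and $\varepsilon_q$. Define
$$
\Delta_t\doteq q_*-q_t,\quad \mathcal E_t\doteq\mathcal E(\Delta_t),\quad \mathcal K_t\doteq\mathcal K(\tau_t),\quad m_t\doteq\beta(\rho-\mathbb E_t\rho_t),\quad \bar m\doteq\frac1n\sum_tm_t.
$$
For a sequence $V_t$, write $\langle V\rangle\doteq\frac1n\sum_t\mathbb EV_t$. Theorem 1 gives $\beta\langle\mathcal K\rangle\le c\varepsilon_n^2$.

**Step 1: the total weight never increases.** By the definition of $q_t$, the sum $\sum_iu_t(i)\phi_{t,i}(z_t)$ can be positive only if $q_t(z_t)=1$, in which case $\delta_t(q_t)\le0$. It can be negative only if $q_t(z_t)=0$, in which case $\delta_t(q_t)\ge0$. Hence $\sum_iu_{t+1}(i)\le\sum_iu_t(i)\le1$.

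For $i=(\tau,q,\lambda)$, let $R_t^\lambda\doteq\phi_{t,i}(z_t)\delta_t(q_t)$. From $u_{n+1}(i)\le1$ and $\ln(1+x)\ge x-x^2$, we obtain
$$
\sum_tR_t^\lambda\le\frac{\ln N}\eta+\eta\sum_t(R^\lambda_t)^2. \tag{11}
$$

**Step 2: second moments.** By (1), $\mathbb E_{d_\mu}[(\tau-\tau_t)^2]\le8C(\varepsilon_\tau^2+\mathcal K_t)$. Since $\tau\le2\tau_*+2(\sqrt\tau-\sqrt{\tau_*})^2$, we also have
$$
\mathbb E_{d_\mu}[\tau^2(q-q_t)^2]\le2C\big(\|q-q_t\|_\gamma^2+\varepsilon_\tau^2\big).
$$
The definition of $e$ implies $\beta\|q-q_*\|_\gamma^2\le\varepsilon_q^2$, whether or not the cap applies. With (4), this gives $\beta\|q-q_t\|^2_\gamma\le4\mathcal E_t+2\varepsilon_q^2$. Using $|\delta_t|\le1$ and $4\eta=\beta/(128C)$, we conclude that
$$
4\eta\,\mathbb E_t[(R_t^\lambda)^2]\le\beta\mathcal K_t+\varepsilon_\tau^2+\tfrac18\lambda^4(\mathcal E_t+\varepsilon_q^2). \tag{12}
$$

**Step 3: conditional means.** Martingale differences are orthogonal, so
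$$
\mathbb E\Big|\sum_t(R^\lambda_t-\mathbb E_tR_t^\lambda)\Big|\le\Big(\sum_t\mathbb E(R_t^\lambda)^2\Big)^{1/2}\le\frac1{4\eta}+\eta\sum_t\mathbb E(R^\lambda_t)^2.
$$
Fix a positive $\lambda\in\Lambda$. Apply this bound and (11) to both $\lambda$ and $-\lambda$, and bound the maximum of the two nonnegative remainders by their sum. With (12), we get
$$
\mathbb E\max_{\pm}\frac1n\sum_t\mathbb E_tR_t^{\pm\lambda}\le c\varepsilon_n^2+\tfrac18\lambda^4\big(\langle\mathcal E\rangle+\varepsilon_q^2\big). \tag{13}
$$
Now bound each conditional mean from below by (5). The maximum over signs turns $\pm\bar m$ into $|\bar m|$, so
$$
\lambda\,\mathbb E|\bar m|+\tfrac18\lambda^2\langle\mathcal E\rangle\le c\varepsilon_n^2+2\lambda^2\varepsilon_q^2. \tag{14}
$$

Let $s\doteq\varepsilon_n+\varepsilon_q$. Since $\varepsilon_n\ge n^{-1/2}$ and $\varepsilon_q\le1$, every number in $[\varepsilon_n/s,1]$ is within a factor of two of an element of $\Lambda$. Use (14) first with $\lambda=1$, and then with $\lambda$ within a factor of two of $\varepsilon_n/s$. This gives
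$$
\langle\mathcal E\rangle\le cs^2,\qquad\mathbb E|\bar m|\le c\,\varepsilon_ns. \tag{15}
$$

**Step 4: proof of (2).** We have $\beta(\hat\rho-\hat\rho_*)=\frac1n\sum_tV_t$, where
$$
V_t\doteq-\beta\Delta_t(z_t^0)+(\tau_t-\tau_*)(z_t)\,\delta_t(q_t)+\tau_*(z_t)\big(\Delta_t(z_t)-\gamma\Delta_t(z'_t)\big),
$$
and $\mathbb E_tV_t=-m_t$. By $\beta\mu_0\le d_\gamma$, (1) and (4), the three terms have conditional second moments at most $2\mathcal E_t$, $4C\mathcal K_t$ and $2C\mathcal E_t$. Thus $\mathbb E_tV_t^2\le12C(\mathcal E_t+\mathcal K_t)$, and
$$
\beta\,\mathbb E|\hat\rho-\hat\rho_*|\le\mathbb E|\bar m|+\sqrt{\frac{12C(\langle\mathcal E\rangle+\langle\mathcal K\rangle)}n}\le c\,\varepsilon_ns+c\,s\sqrt{\frac{CH}n}\le c\,\varepsilon_ns.
$$

**Step 5: proof of (3).** If the cap applies, then $H\varepsilon_q^2=2$ and (3) is trivial. Otherwise, insert (6) into (13), drop $\lambda|\bar m|$, and use (15). This gives
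$$
\beta\,\big\langle\|\Delta\|_\gamma^2\big\rangle\le\varepsilon_q^2+c\left(\frac{\varepsilon_ns}\lambda+\frac{\varepsilon_n^2}{\lambda^2}+\lambda^2s^2\right).
$$
Take $\lambda$ within a factor of two of $(\varepsilon_n/s)^{1/3}$. Each term in the parentheses is then at most $c\,\varepsilon_n^{2/3}s^{4/3}$. Jensen's inequality for the average $\bar q$ finishes the proof. ∎

### A.3 Proof of Theorem 3

Both families have one action and a hidden sign $\sigma\in\{\pm1\}$. Each contains a set $I$ of states of two types, and each type makes up a positive fraction of $I$. The dynamics, $d_\mu$ and $\mu_0$ treat states of the same type identically. We draw $\sigma$ uniformly, and then draw uniformly an assignment of types with the prescribed fractions. It suffices to bound the average loss under this prior.

Condition on $\sigma$ and on the data with every occurrence of a state in $I$ replaced by its type. With probability $1-o(1)$ as $|I|\to\infty$, these occurrences are distinct states. Given that event, they form a uniformly random tuple of distinct elements of $I$, whatever $\sigma$ and the types are. So, up to a factor $1-o(1)$ in any nonnegative loss, we may assume that the estimator sees a blank symbol in place of each state in $I$. The same argument applies if we append one independent test state $z\sim d_\mu$.

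**First family.** Fix a rational $\kappa\in(0,1)$ and a number $v\in[0,1]$. There are two absorbing states $s_j$, $j=\pm1$, with rewards $(1+jv)/2$. A fraction $(1+\sigma\kappa j)/2$ of $I$ has type $j$. Such a state pays $1/2$ and moves to $s_j$. The distribution $\mu_0$ is uniform on $I$. The distribution $d_\mu$ gives mass $\beta/2$ to each type and mass $\gamma/2$ to each absorbing state. The law of the blanked data does not depend on $\sigma$.

We have $\tau_*=1+\sigma\kappa j$ on the states of type $j$ and on $s_j$. Let $\tau^\sigma$ equal $1$ on $I$ and $1+\sigma\kappa j$ on $s_j$, and take $\mathcal W=\{1,\tau^+,\tau^-\}$. Then $\mathcal K(\tau^\sigma)=\beta k(\kappa)$, where
$$
k(\kappa)\doteq\tfrac{1+\kappa}2\ln(1+\kappa)+\tfrac{1-\kappa}2\ln(1-\kappa)\le\kappa^2.
$$

Given the blanked data and the blanked test state $z$, the value $\tau_*(z)$ is $1+\kappa$ or $1-\kappa$ with equal probability. The expected value of $\tau_*\ln(\tau_*/a)-\tau_*+a$ is then minimized at $a=1$, where it equals $k(\kappa)$. So every estimator has average loss $\mathbb E\mathcal K(\hat\tau)\ge(1-o(1))k(\kappa)$. Taking $\varepsilon^2=\beta k(\kappa)$ proves (a).

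For (b), let $x\doteq\sqrt Ha_\tau\le1$ and $v\doteq\sqrt Ha_q\le1$. We may assume $x>0$. Choose $\kappa\in[x/2,x)$, so that $\varepsilon_\tau\le a_\tau$. Take $\mathcal Q=\{0,r\}$. Then $\|r-q_*\|_\gamma^2=\beta\gamma^2v^2/4\le a_q^2$. Since $\rho=(1+\sigma\gamma\kappa v)/2$, every estimator has average error at least $(1-o(1))\,xv/8$.

**Second family.** There are three absorbing states $s_1,s_0,s_\circ$, with rewards $1$, $0$ and $(1+\sigma)/2$. All other rewards are zero. Half of $I$ is *planted*. The process starts at a root state. The root moves to a uniformly random planted state with probability $x^2$, and to $s_0$ otherwise. The transition probabilities from $I$ are:

| From | to $s_1$ | to $s_0$ | to $s_\circ$ |
|---|---|---|---|
| planted | $\frac12+\frac\sigma8$ | $\frac12-\frac\sigma8$ | $0$ |
| not planted | $\frac14-\frac\sigma8$ | $\frac14+\frac\sigma8$ | $\frac12$ |

Every state in $I$ has value $\gamma(\frac12+\frac\sigma8)$. So $q_*=q^\sigma$ depends only on $\sigma$, and $\mathcal Q=\{0,q^+,q^-\}$ has $\varepsilon_q=0$.

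Let $d_\mu$ be the prior mean of $d_\gamma$, with mass $1/|I|$ moved from $s_0$ to $s_\circ$. Then $\tau_*$ is $2$ on planted states and $0$ on the rest of $I$. Outside $I$, it depends only on $\sigma$ and is at most $2$ for large $|I|$. Let $\tau^\sigma$ equal $1$ on $I$ and $\tau_*$ elsewhere, and take $\mathcal W=\{1,\tau^+,\tau^-\}$. Then
$$
\mathcal K(\tau^\sigma)=\beta\gamma x^2\ln2\le a_\tau^2.
$$

With probability $1-o(1)$, no $z_t$ equals $s_\circ$, so the reward of $s_\circ$ is never observed. The average of the two rows of the table does not depend on $\sigma$. Hence, on this event, the law of the blanked data does not depend on $\sigma$ either. Since $\rho=\gamma^2x^2(\frac12+\frac\sigma8)$, every estimator has average error at least $(1-o(1))\,x^2/32$.

The larger of $xv/8$ and $x^2/32$ is at least $x(x+v)/40=Ha_\tau(a_\tau+a_q)/40$. Choosing the corresponding family with $|I|$ large proves (b). ∎

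### A.4 Proof of Theorem 4

Let $\Psi_t\doteq\delta_t(q_t)\psi(z_t,q_t(z_t))$, so that $\|\Psi_t\|^2\le3$. As in Step 1 of Appendix A.2, the choice of $q_t$ ensures $\mathrm{tr}(U_t^\top\Psi_t)\le0$. Hence
$$
\Big\|\sum_t\Psi_t\Big\|^2=\|U_{n+1}\|^2\le3n.
$$
Define $V\doteq\frac1n\sum_t\mathbb E_t\Psi_t$. Orthogonality of martingale differences then gives $\mathbb E\|V\|\le2\sqrt{3/n}$.

Let $\tau=Xw$, $q=Y\theta$ and $|\lambda|\le1$. The matrix $U\doteq w\,(\lambda,\lambda^2,\lambda^2\theta^\top)$ satisfies
$$
\mathrm{tr}\big(U^\top\psi(z,q_t(z))\big)=\big(\lambda\tau+\lambda^2\tau(q-q_t)\big)(z),\qquad\|U\|\le\sqrt2\,|\lambda|\,\|w\|(1+\|\theta\|).
$$
This is the function $\phi$ of Lemma 2 with $\hat\tau=0$ and $\hat q=q_t$. Put $\bar m\doteq\frac\beta n\sum_t(\rho-\mathbb E_{\mu_0}[q_t])$. Applying (5) with both signs gives, for every $\lambda\in(0,1]$,
$$
|\bar m|\le\frac{34h^2}\lambda+\lambda e^2+\sqrt2\,\|w\|(1+\|\theta\|)\,\|V\|.
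$$
Take $\lambda=h/(h+e)$, or let $\lambda\to0$ if $h=0$. The first claim follows on taking expectations, because $\mathbb E\big|\hat\rho-\frac1n\sum_t\mathbb E_{\mu_0}[q_t]\big|\le n^{-1/2}$.

For the second claim, let $b_t(z)\doteq\mathbb E_t[\delta_t(q_t)\mid z_t=z]\in[-1,1]$. Then $\bar m=\frac1n\sum_t\mathbb E_{d_\mu}[\tau_*b_t]$. Replacing $\tau_*$ by $Xw$ changes this by at most $\mathbb E_{d_\mu}|Xw-\tau_*|$. The result is the inner product of $w$ with the first column of $V$, whose absolute value is at most $\|w\|\|V\|$. ∎

### A.5 Proof of Theorem 5

Let $\tau\doteq\xi+Xw$. Then $\mathcal K(\tau)\le\mathcal K(Xw)+\xi$. Since $Xw\ge0$, we have pointwise
$$
X(w-w_t)\ \ge\ \tau-\tau_t\ \ge\ \mathbf 1\{Xw_t>0\}\,X(w-w_t).
$$
These inequalities give $g_t(\tau,\tau_t)\le G_t^\top(w-w_t)$. Also, $\xi\le\tau_t\le\xi+B$ gives $\|G_t\|\le3B/\xi$.

Let $a\doteq\xi/(3\sqrt n)$. Since $\Pi_B$ is nonexpansive,
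$$
\|w_{t+1}-w\|^2\le\|w_t-w\|^2-2a\,G_t^\top(w-w_t)+a^2\|G_t\|^2.
$$
Summing over $t$ yields $\frac1n\sum_tg_t(\tau,\tau_t)\le3B^2/(\xi\sqrt n)$. Taking expectations and applying Lemma 1 proves the claim for $\gamma<1$.

For $\gamma=1$, the first inequality of Lemma 1 still holds, with the same proof. The difference $\mathcal K(\tau_t)-\mathrm{KL}(d_1\|P^\top D\tau_t)$ does not change when $\tau_t$ is rescaled, so we may normalize $\tau_t$. For probability vectors, $\mathrm{KL}(P^\top p\|P^\top p')\le\vartheta\,\mathrm{KL}(p\|p')$ (Cohen et al., 1993). The difference is therefore at least $(1-\vartheta)\,\mathcal K(\tau_t/\mathbb E_{d_\mu}[\tau_t])$, and the claim follows as before. ∎

## B Computations for the Hard Example

The occupancy is $d_\gamma(\pm1)=(1\pm\epsilon)/8$ and $d_\gamma(\pm2)=3(1\pm\epsilon)/8$. Hence $\rho=(1+\epsilon)/2$. The three equations in $X^\top(\mathcal TXw-DXw)=0$ are
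$$
\tfrac14-pw_1=0,\qquad\tfrac34pw_1-\tfrac14(1-p)w_2=0,\qquad\tfrac\epsilon4-\tfrac{3\epsilon}2w_3=0.
$$
Their unique solution is $w=\big(\frac1{4p},\frac3{4(1-p)},\frac16\big)$. It satisfies $d_\mu^\top Xw=1$, so it makes the GradientDICE objective zero. The resulting estimate is
$$
\mathbb E_{d_\mu}[(Xw)\,r]=\tfrac12+\tfrac19+\tfrac\epsilon{12}.
$$
In contrast, replacing $w_3$ by $0$ gives $\tau_*=(1\pm\epsilon)Xw$ on the positive and negative states respectively, so $\mathcal K(Xw)=k(\epsilon)\le\epsilon^2$.
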